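\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\val}{\operatorname{val}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Undecidability and EXPTIME-completeness in fixed-time control of linear systems with disturbance inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite abstractions reduce controller design for systems with disturbance inputs to games on finite alternating transition systems. They decide the design problem only up to a precision $\varepsilon$, and their cost is exponential in the number of digits of $\varepsilon$. This paper shows that both limitations belong to the problem itself. We consider continuous-time linear systems with convex polytopic input sets and no state constraints, and require the state to reach a linear subspace at a prescribed time. This is Pontryagin's linear pursuit game with fixed duration. For one fixed system, whose disturbance is scalar and whose state matrix has a single nonzero entry, it is undecidable whether a controller exists for a given rational initial state. For another fixed system, it is EXPTIME-complete to distinguish optimal miss distance $0$ from optimal miss distance greater than $\varepsilon$, where the initial state and $\varepsilon$ are given in binary. Both conclusions also hold for suitable fixed systems with a diagonal, asymptotically stable state matrix.
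\end{abstract}

\section{Introduction}

Formal design asks for a controller under which every trajectory of a control system satisfies a logical specification. For linear systems and linear temporal logic, the standard method replaces the system by a finite abstraction and solves the design problem there \cite{KB,TP}.

When disturbances are present, the design problem is a game. Pola and Tabuada abstract bounded, incrementally stable systems with disturbance inputs by finite alternating transition systems \cite{PT}. Zhang, Zhu and Yang give a control strategy algorithm for these abstractions and prove it complete for \emph{total} LTL$_{-X}$ formulas, that is, those with a deterministic B\"uchi automaton \cite{ZZY1}. They close with the problem that motivates their work: to construct a controller enforcing a formula on the original system against all disturbances. Their companion paper solves this problem for stable linear systems whenever a strengthened formula can be enforced on the abstraction \cite{ZZY2}. Liu later showed that, for discrete-time systems, abstractions are complete up to an arbitrarily small robustness margin \cite{Liu}.

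These methods leave a margin $\varepsilon$ undecided, and even for a fixed system they need time exponential in $\log(1/\varepsilon)$. One would like to know whether a better method exists, at least for linear dynamics and convex data. Many control problems are undecidable for switched or saturated dynamics over an unbounded horizon \cite{BT}. The same is true of linear reachability with nonconvex control sets \cite{FOPSW}, and of safety games with infinitely many discrete choices between polytopes \cite{LPR}. Ibragimov, Khoussainov and Pauly obtain undecidability for pursuit games in the framework of computable analysis \cite{IKP}. Lower bounds in terms of the precision are known when the dynamics is given by an oracle \cite{CT} or by an arbitrary polynomial-time Lipschitz function \cite{Kaw}. On the positive side, Dantam and Pouly show that time-bounded reachability for continuous-time linear systems with saturated inputs and no disturbance is decidable, provided that the theory of the reals with exponential and bounded sine is decidable \cite{DP}.

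This paper studies an instance of the design problem in which the horizon is bounded, the dynamics is linear and all data are convex. The system is $\dot x=Ax+Bu+Gv$, the inputs range over polytopes, and there are no state constraints. The specification is the total formula $\Diamond p$, where $p$ is a linear subspace that can be reached only at one prescribed time. This is the fixed-time linear pursuit game, for which Pontryagin introduced the alternating integral in 1967 \cite{Pon}. To our knowledge, its decidability and its complexity in fixed dimension have not been determined. We prove two results.
\begin{enumerate}
\item The exact problem is undecidable for a fixed system in which the disturbance is a scalar, $A$ has a single nonzero entry, and $p$ is a line (Theorem~\ref{th:undec}). The problem becomes decidable if the disturbance is removed or if $A=0$ (Proposition~\ref{prop:dec}).
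\item The approximate problem, with $\varepsilon$ in binary, is EXPTIME-complete for a fixed system with nilpotent $A$ (Theorem~\ref{th:exp}). A finite abstraction gives the upper bound. In particular, no algorithm runs in time polynomial in $\log(1/\varepsilon)$ and the length of the initial state. This conclusion needs no complexity assumption.
\end{enumerate}
Each result has a version in which $A$ is diagonal and asymptotically stable, so both apply to the systems treated in \cite{PT,ZZY2}. The dimensions are fixed but large, and we do not try to reduce them.

The proofs rest on one construction. The state records two moments of a queue of tasks, and the terminal condition forces the controller to serve the queue in order. A served task returns to the queue after a delay that shrinks as the terminal time approaches, so infinitely many rounds fit into a bounded interval. Several ingredients are classical: the compression of a computation into finite time \cite{AM}, the extremal property of intervals in Markov's moment problem \cite{KN}, and the convex-hull encoding of alternatives \cite{Bal}. The second result also uses a theorem of Fortnow and Lund on interactive proofs \cite{FL}.

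Section~2 states the two control problems, and Section~3 recalls the results from which we reduce. Section~4 gives the upper bounds. Sections~5 and~6 treat the exact and the approximate problem, respectively, and Section~7 lists some open questions. One estimate is proved in the appendix.

\section{Linear system with disturbance inputs and control problems}

Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm, and $\mathbb N=\{0,1,\dots\}$. Polytopes are nonempty, convex and rational. For a finite set $J$, we write $J^*$ for the set of words over $J$, $\Delta_J$ for the simplex of probability vectors on $J$, and $\one_j$ for its vertices. Signals are measurable functions, identified when they agree almost everywhere.

\begin{definition}
A \emph{linear system with disturbance inputs} is an equation
\[
\Sigma:\quad \dot x=Ax+Bu+Gv,\qquad u\in U,\quad v\in V,
\]
together with an output matrix $C$ and a horizon $T>0$. The matrices are rational, and $U,V$ are polytopes. A \emph{controller} is a map $\xi$ from disturbance signals to control signals such that, for every $\tau$, if $v=v'$ on $[0,\tau]$ then $\xi[v]=\xi[v']$ on $[0,\tau]$. The \emph{optimal miss distance} from the initial state $x_0$ is
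\[
\val_\Sigma(x_0)=\inf_\xi\ \sup_v\ \|Cx(T)\|.
\]
\end{definition}

These are the usual nonanticipative strategies of differential game theory \cite{EK}. They may use the present value of the disturbance. Section~4 shows that sampled controllers with finite memory, which use only its past, give the same infimum. For a fixed system $\Sigma$ we consider two problems.

\begin{problem}[exact control]\label{pr:exact}
Given a rational state $x_0$, decide whether some controller enforces $Cx(T)=0$ from $x_0$.
\end{problem}

\begin{problem}[approximate control]\label{pr:approx}
Given a rational state $x_0$ and a rational $\varepsilon\in(0,1)$ in binary, such that either $\val_\Sigma(x_0)=0$ or $\val_\Sigma(x_0)>\varepsilon$, decide which is the case.
\end{problem}

It is convenient to eliminate $A$ and to measure time backwards. The letters $s$ and $t$ will denote \emph{remaining} time, which runs from $1$ down to $0$.

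\begin{definition}
A \emph{polynomial game of degree $D$} consists of polytopes $U,V$ and matrices $P(s),Q(s)$ whose entries are rational polynomials of degree at most $D$. Its state at remaining time $t$ is
\[
z(t)=z_0+\int_t^1\bigl(P(s)u(s)+Q(s)v(s)\bigr)\,ds .
\]
Controllers are defined as before, with $[t,1]$ in place of $[0,\tau]$. We put $\val(z_0)=\inf_\xi\sup_v\|z(0)\|$.
\end{definition}

A system with nilpotent $A$ and $T=1$ gives such a game, with $P(s)=Ce^{As}B$, $Q(s)=Ce^{As}G$ and $z_0=Ce^Ax_0$. The next lemma goes in the other direction.

\begin{lemma}\label{lem:real}
For every polynomial game of degree $D$ there are two systems with the same sets $U,V$:
\begin{enumerate}
\item one with nilpotent $A$ and $T=1$;
\item one with $T=\ln2$ and diagonal $A$, whose diagonal entries lie in $\{-1,\dots,-D-1\}$.
\end{enumerate}
For each of them, $\val_\Sigma(x_0)=\val(Zx_0)$ for a rational linear map $Z$ that has a rational right inverse of norm at most $2$. If $D=1$ and exactly one row of $(P,Q)$ is nonconstant, then $\ker C$ is a line in both systems, and in the first system $A$ has a single nonzero entry.
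\end{lemma}

\begin{proof}
We treat the rows separately. Write a row of $Pu+Qv$ of degree $l$ as $\sum_{i=0}^l s^ih_i$, where each $h_i$ is linear in $(u,v)$. Introduce scalar states $x^{(0)},\dots,x^{(l)}$.

For (1), let $\dot x^{(i)}=(i+1)x^{(i+1)}+h_i$, where $x^{(l+1)}=0$, and take $x^{(0)}$ as output. With $s=1-\tau$ we have $\frac{d}{d\tau}\sum_i s^ix^{(i)}=\sum_is^ih_i$. Hence the output at time $1$ is $\sum_ix^{(i)}(0)+\int_0^1\sum_is^ih_i\,ds$.

For (2), define $\tilde h_i$ by $\sum_ir^i\tilde h_i=2\sum_i(2-2r)^ih_i$. Let $\dot x^{(i)}=-(i+1)x^{(i)}+\tilde h_i$, and take $\sum_ix^{(i)}$ as output. With $r=e^\tau/2$ and $s=2-2r$, the output at time $\ln 2$ is
\[
\sum_i\frac{x^{(i)}(0)}{2^{i+1}}+\int_0^{\ln2}\sum_ir^{i+1}\tilde h_i\,d\tau
=\sum_i\frac{x^{(i)}(0)}{2^{i+1}}+\int_0^1\sum_is^ih_i\,ds .
\]

In both cases the change of time is a smooth monotone bijection, so controllers correspond. The right inverse places $z_0$, respectively $2z_0$, in the coordinates $x^{(0)}$ and zero elsewhere. The last assertion is read off from the construction.
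\end{proof}

In the second system every sufficiently large box centred at $0$ is invariant. Thus its state space may be taken bounded, as in \cite{PT,ZZY2}.

\medskip\noindent\textbf{Convention.}
To each game constructed below we append a clock coordinate with initial value $1$ and integrand $-1$, using a constant control component. It ends at $0$, so it does not affect the value. In the two systems of Lemma~\ref{lem:real}, the corresponding output is $1-\tau$ or $4e^{-\tau}-2$, and it vanishes only at $\tau=T$. Let $p=\ker C$, and let $\Diamond p$ mean that the trajectory meets $p$ at some time. For the initial states in our reductions, $\Diamond p$ is then equivalent to $Cx(T)=0$.

\begin{lemma}\label{lem:attain}
In a polynomial game, the infimum defining $\val(z_0)$ is attained.
\end{lemma}

\begin{proof}
The set $\mathcal U$ of control signals is weakly compact in $L^2$. Controllers form a closed subset of a product of copies of $\mathcal U$, one copy for each disturbance signal. So they form a compact space. The cost $\sup_v\|z(0)\|$ is a supremum of continuous functions on this space, and hence has a minimum.
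\end{proof}

In particular, Problem~\ref{pr:exact} for these systems asks whether the value is $0$.

\section{Matiyasevich's theorem and Fortnow and Lund's theorem}

This section recalls two known results and puts each into the form needed later.

\begin{theorem}[\cite{Mat}]
For every recursively enumerable $H\subseteq\mathbb N$ there is an integer polynomial $F(n,y_1,\dots,y_k)$ such that $n\in H$ if and only if $F(n,y)=0$ for some $y\in\mathbb N^k$.
\end{theorem}

The following passage to matrices is standard; compare \cite{BHHKP}.

\begin{corollary}\label{cor:safe}
There are rational $d\times d$ matrices $M_1,M_2$ of norm at most $1$, and a rational linear functional $\phi$, with the following property. Put
\[
\mathcal D=\{a\in\R^d:\|a\|\le1,\ \phi(a)\ge0\},
\]
and call $a$ \emph{safe} if $Ma\in\mathcal D$ for every product $M$ of copies of $M_1,M_2$, including the empty product. Then the set of safe rational vectors is $\Pi^0_1$-hard.
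\end{corollary}

\begin{proof}
Let $F$ represent the halting set. Consider the space of polynomials in $y_1,\dots,y_k$ of degree at most $2\deg F$. Let $M_1$ substitute $y_1+1$ for $y_1$, let $M_2$ permute the variables cyclically, and let $\phi$ be evaluation at $0$. As $M$ ranges over all products, $\phi(Ma)$ ranges over the values of $a$ on $\mathbb N^k$. For $a=F(n,\cdot)^2-1$, all these values are nonnegative exactly when $n\notin H$. Finally, multiply $M_1$ and $a$ by small positive rationals to obtain the norm bounds. This changes no sign.
\end{proof}

\begin{theorem}[\cite{FL}]\label{th:FL}
Every language in EXPTIME has a public-coin interactive proof system, with error at most $1/3$, whose verifier uses polynomial space and exponential time.
\end{theorem}

Since the coins are public, the verifier may be viewed as a one-tape Turing machine with coin-tossing states and existential states. In the latter it receives a bit from the prover. Its maximal acceptance probability is at least $2/3$ on words of the language and at most $1/3$ on other words.

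\begin{definition}
A \emph{guard} on $\mathbb Z^k$ is a sum of squares of affine functions with integer coefficients. A \emph{counter machine} consists of a guard $g_{\rm acc}$ and finitely many instructions $i=(g_i,b_{i0},b_{i1})$, where $g_i$ is a guard and $b_{i0},b_{i1}\in\mathbb Z^k$. A configuration $c\in\mathbb Z^k$ is \emph{accepting} if $g_{\rm acc}(c)=0$. It \emph{enables} $i$ if $g_i(c)=0$.

Put $W_n(c)=1$ for all $n$ if $c$ is accepting. Otherwise put $W_0(c)=0$ and
\[
W_{n+1}(c)=\max_{i\text{ enabled at }c}\tfrac12\bigl(W_n(c+b_{i0})+W_n(c+b_{i1})\bigr),
\]
where $\max\emptyset=0$. Let $W=\sup_nW_n$.
\end{definition}

Thus a player chooses an enabled instruction, and a fair coin decides which of its two vectors is added. The sequence $W_n$ is nondecreasing, so $W$ satisfies the same recursion.

\begin{corollary}\label{cor:counter}
For every language $L$ in EXPTIME there is a counter machine with the following property. From a word $\sigma$ one can compute, in polynomial time, a configuration $c$ and an integer $N_0\ge1$, both in binary, such that
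\[
\sigma\in L\ \Rightarrow\ W_{N_0}(c)\ge\tfrac23,\qquad
\sigma\notin L\ \Rightarrow\ W(c)\le\tfrac13 .
\]
\end{corollary}

\begin{proof}
Apply Minsky's simulation \cite{Min} to the machine of Theorem~\ref{th:FL}. Let the tape alphabet be $\{0,\dots,b-1\}$, with blank $0$. One counter holds the finite control and is tested by every guard. Two counters hold the halves of the tape as numbers in base $b$. An auxiliary counter is zero between simulated steps.

To multiply a counter by $b$, repeatedly subtract $1$ from it while adding $b$ to the auxiliary counter. Leave this loop by an instruction that requires the first counter to be $0$, and move the auxiliary counter back by a similar loop. To divide, subtract $b$ and add $1$ instead, and provide one exit for each remainder, which also subtracts that remainder.

In each loop exactly one number of repetitions enables an exit. After a larger number, no exit is ever enabled. So the freedom to choose the number of repetitions does not increase the acceptance probability. Existential states become choices between instructions, and coin tosses become instructions with $b_{i0}\ne b_{i1}$. In a correct simulation the counters are at most exponential in a polynomial of $|\sigma|$, and so is the number of instructions executed.
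\end{proof}

\section{Finite abstraction and decidable cases}

The upper bounds in this section use familiar methods \cite{PT,Pon}. We include proofs in order to cover exactly the notion of controller used in the lower bounds.

\begin{definition}
Fix a polynomial game and an integer $K_0\ge1+\max\|P(s)u+Q(s)v\|$, the maximum being over $[0,1]\times U\times V$. Let $h=1/M$ for a positive integer $M$. The alternating transition system $\mathcal T_h$ is defined as follows.
\begin{itemize}
\item Its states are the pairs $(i,q)$ with $0\le i\le M$, where $q$ is a vector with entries in $h^2\mathbb Z$ and $\|q\|\le K_0ih$.
\item Its control labels are the convex combinations of vertices of $U$ with coefficients in $h\mathbb Z$. Its disturbance labels are obtained from $V$ in the same way.
\item For $i<M$, the labels $a,b$ lead from $(i,q)$ to $(i+1,q+q')$, where $q'$ is $h(P(1-ih)a+Q(1-ih)b)$ rounded to the grid. States with $i=M$ are absorbing.
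\item The observation of $(i,q)$ is $(i,z_0+q)$.
\end{itemize}
In each step the control label is chosen first. Let $\val_h(z_0)$ be the least $r$ such that some control strategy from $(0,0)$ enforces $\Diamond(i=M\wedge\|z_0+q\|\le r)$.
\end{definition}

\begin{proposition}\label{prop:upper}
For a fixed polynomial game there is a constant $K$ with $|\val_h(z_0)-\val(z_0)|\le Kh$ for all $h$ and $z_0$. Consequently, for the systems of Lemma~\ref{lem:real}, Problem~\ref{pr:approx} is in EXPTIME and Problem~\ref{pr:exact} is in $\Pi^0_1$.
\end{proposition}

\begin{proof}
Call $(1-(i+1)h,1-ih]$ the $i$-th period. Suppose that the means of $u$ and $v$ over this period are within $O(h)$ of labels $a$ and $b$. Since $P$ and $Q$ are Lipschitz, the increments of $z$ and of $q$ then differ by $O(h^2)$.

Given a strategy for $\mathcal T_h$, hold its control label constant during each period. At the end of the period, round the mean of the disturbance to a label and update the abstract state. This is a sampled controller with finite memory, and it shows that $\val\le\val_h+O(h)$.

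Conversely, let $\xi$ be a controller. Regard the disturbance labels as a piecewise constant signal $v$. In step $0$ play any label. In step $i\ge1$ play a label within $O(h)$ of the mean of $\xi[v]$ over period $i-1$. This mean depends only on the earlier labels. The delay costs $O(h^2)$ in each period and $O(h)$ at the two ends. Hence $\val_h\le\val+O(h)$. Here we use that remembering labels gives no advantage in a finite game solved by backward induction.

Backward induction computes $\val_h(z_0)$ in time polynomial in $1/h$ and the length of $z_0$. Taking $Kh<\varepsilon/2$ solves Problem~\ref{pr:approx}. Moreover, $\val(z_0)=0$ if and only if $\val_h(z_0)\le Kh$ for all $h$.
\end{proof}

\begin{proposition}\label{prop:dec}
Given a polynomial game and a rational $z_0$, it is decidable whether $\val(z_0)=0$ in each of the following cases:
\begin{enumerate}
\item the game has degree $0$, as happens when $A=0$;
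\item $V$ is a single point.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We claim that $\val(z_0)=\max_v\min_{u\in U}\|z_0+Pu+Qv\|$, where $v$ ranges over the vertices of $V$. Constant disturbances give the lower bound. For the upper bound, choose a minimizer $u_v$ for each vertex. Write the current disturbance measurably as a convex combination of vertices, and play the same combination of the $u_v$. Then $z(0)$ is a convex combination of the points $z_0+Pu_v+Qv$. So the value is computed by linear programming.

(2) The attainable terminal states form a compact convex set. It contains $0$ if and only if, for every vector $y$,
\[
y\cdot z_0+\int_0^1\min_{u\in U}\ y\cdot\bigl(P(s)u+Q(s)v\bigr)\,ds\le0 .
\]
The integrand is a minimum of finitely many polynomials in $s$ with coefficients linear in $y$. Its number of polynomial pieces has a computable bound independent of $y$. Quantifying over the breakpoints turns the condition into a first-order sentence over the real field, which is decidable by Tarski's theorem.
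\end{proof}

\section{Undecidability of the exact control problem}

The following elementary fact is what allows a terminal condition to impose a schedule.

\begin{example}
Let $h:[0,1]\to[0,1]$ satisfy $\int h=1/2$ and $\int sh=3/8$. The indicator $h^*$ of $(1/2,1]$ has the same two moments, so $\int(s-\frac12)(h^*-h)\,ds=0$. The integrand is nonnegative, and therefore $h=h^*$.
\end{example}

Fix $M_1,M_2,\phi$ and $\mathcal D$ as in Corollary~\ref{cor:safe}, and put $M_0=I$. A \emph{content} is a vector $e=(e_0,e_1,e_2)$ with three blocks $e_q=(m_q,a_q)\in\R\times\R^d$. We call $m_q$ the mass of block $q$, and put
\[
m(e)=m_0+m_1+m_2,\qquad g(e)=m_1+2m_2 .
\]
Let $\mathcal K$ be the polyhedral cone of contents with $\|a_q\|\le m_q$ and $\phi(a_q)\ge0$ for all $q$. Write $[q,a]$ for the content whose block $q$ is $(1,a)$ and whose other blocks vanish. Thus $[q,a]\in\mathcal K$ if and only if $a\in\mathcal D$. Define linear maps on contents by
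\[
\Phi_1[q,a]=[\min(q+1,2),a],\qquad \Phi_0[q,a]=[0,M_qa].
\]
The powers of each map are bounded, and
\begin{equation}\label{eq:letters}
\Phi_0\Phi_1[0,a]=[0,M_1a],\qquad \Phi_0\Phi_1\Phi_1[0,a]=[0,M_2a].
\end{equation}

\begin{definition}
The polynomial game $\mathcal G_1$ has $V=[0,1]$ and
\[
U=\{(u^0,u^1)\in\mathcal K\times\mathcal K:\ m(u^0)+m(u^1)=1\}.
\]
Put $e=u^0+u^1$ and $\bar e=\Phi_0u^0+\Phi_1u^1$. The state is $z=(\mu,\eta,\beta)$, where $\eta$ is a content and $\mu,\beta$ are scalars. The respective integrands are
\[
m(u^1)-v,\qquad \tfrac12\bar e-e,\qquad s\,g\bigl(\tfrac14\bar e-e\bigr).
\]
For a content $e$, put $z^*(t,e)=\bigl(0,\ \tfrac t2e,\ \tfrac{3t^2}8g(e)\bigr)$.
\end{definition}

Intuitively, the controller serves the content $e(s)$ at remaining time $s$, and the result $\bar e(s)$ is queued for time $s/2$. The state $z^*(t,e)$ describes a queue that holds $e$ throughout $(t/2,t]$. Only the integrand of $\beta$ depends on $s$.

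The intuition is expressed by an identity. Let $z(t_0)=z^*(t_0,e^*)$, and let $e,\bar e$ be any bounded functions on $(0,t_0]$ with $e=e^*$ on $(t_0/2,t_0]$ and $e(s/2)=\bar e(s)$. Substituting $s\mapsto s/2$ in the terms containing $\bar e$ gives
\begin{equation}\label{eq:queue}
\eta(t)=\int_{t/2}^te(s)\,ds,\qquad \beta(t)=\int_{t/2}^ts\,g(e(s))\,ds\qquad(0\le t\le t_0).
\end{equation}
In particular, $\eta(0)=0$ and $\beta(0)=0$. This computation does not require $e(s)\in\mathcal K$.

\begin{lemma}\label{lem:safe}
If $a$ is safe, then some controller enforces $z(0)=0$ from $z_0=z^*(1,[0,a])$.
\end{lemma}

\begin{proof}
Put $e(s)=[0,a]$ on $(1/2,1]$, and define recursively
\[
u^1(s)=v(s)e(s),\qquad u^0(s)=(1-v(s))e(s),\qquad e(s/2)=\bar e(s).
\]
The convex hull of the contents $[q,a']$ with $a'$ safe is contained in $\mathcal K$ and is invariant under $\Phi_0$ and $\Phi_1$. So it contains every $e(s)$, and the control lies in $U$. The control at $s$ depends only on $v(s),v(2s),v(4s),\dots$, so it defines a controller. Finally, $\mu$ stays at $0$ and (\ref{eq:queue}) applies.
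\end{proof}

The next lemma shows that the controller has no other way to reach the target.

\begin{lemma}\label{lem:force}
Let $t>0$, $z(t)=z^*(t,[q,a])$ and $j\in\{0,1\}$, where $(q,j)\ne(0,0)$ and $(q,j)\neq(2,1)$. Suppose that $v=j$ on $[0,t]$ and $z(0)=0$. Then $a\in\mathcal D$ and $z(t/2)=z^*(t/2,\Phi_j[q,a])$.
\end{lemma}

\begin{proof}
Since $\mu(t)=\mu(0)=0$, we have $m(u^{1-j})=0$ on $[0,t]$. Hence $u^{1-j}=0$ and $\bar e=\Phi_je$ there.

Let $e^*(s)=\Phi_j^k[q,a]$ for $s\in(2^{-k-1}t,2^{-k}t]$ and $k\in\mathbb N$. By (\ref{eq:queue}), the pair $(e^*,\Phi_je^*)$ also brings $\eta$ and $\beta$ to $0$. The map $I-\frac12\Phi_j$ is invertible because the powers of $\Phi_j$ are bounded. Subtracting the two sets of terminal equations, we get
\begin{equation}\label{eq:moments}
\int_0^t(e-e^*)\,ds=0,\qquad \int_0^ts\,\Gamma(e-e^*)\,ds=0,
\end{equation}
where $\Gamma=g-\frac14g\circ\Phi_j$.

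The functional $\Gamma$ has the form $\sum_i\Gamma_im_i$. Its coefficients are $(0,1,2)$ for $j=0$ and $(-\frac14,\frac12,\frac32)$ for $j=1$, so they increase strictly in both cases. Put $h_1=m_1+m_2$ and $h_2=m_2$. Since $m(e)=m(e^*)=1$,
\[
\Gamma(e-e^*)=(\Gamma_1-\Gamma_0)\,h_1(e-e^*)+(\Gamma_2-\Gamma_1)\,h_2(e-e^*).
\]
Each $h_i(e)$ takes values in $[0,1]$. Each $h_i(e^*)$ is the indicator of an interval, possibly empty, of the form $(0,t_i]$ if $j=1$ and $(t_i,t]$ if $j=0$. By the first equation of (\ref{eq:moments}),
\[
\int_0^ts\,h_i(e-e^*)\,ds=\int_0^t(s-t_i)\,h_i(e-e^*)\,ds .
\]
For both values of $i$, the last integrand is nonnegative if $j=1$ and nonpositive if $j=0$. The second equation of (\ref{eq:moments}) therefore gives $h_i(e)=h_i(e^*)$ for $i=1,2$. So the blocks of $e$ and $e^*$ have the same masses.

By the assumption on $(q,j)$, block $q$ of $e^*$ has mass $1$ on $(t/2,t]$ and mass $0$ on $(0,t/2]$. In $\mathcal K$, a block of mass $0$ vanishes. Hence $\int_{t/2}^te\,ds$ is obtained from $\int_0^te\,ds$ by keeping only block $q$. By (\ref{eq:moments}),
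\[
\int_{t/2}^te\,ds=\tfrac t2[q,a].
\]
The left side lies in $\mathcal K$, so $a\in\mathcal D$. Integrating the dynamics over $(t/2,t]$ gives $\mu(t/2)=0$, $\eta(t/2)=\frac t4\Phi_j[q,a]$ and $\beta(t/2)=\frac{3t^2}{32}g(\Phi_j[q,a])$, as required.
\end{proof}

The two lemmas give the first main result.

\begin{theorem}\label{th:undec}
There is a fixed linear system with disturbance inputs for which Problem~\ref{pr:exact} is $\Pi^0_1$-complete. In this system $V=[0,1]$, $T=1$, the matrix $A$ has a single nonzero entry, and $p=\ker C$ is a line. It is also undecidable whether $\Diamond p$ can be enforced from a given rational state.

The same conclusions hold for a fixed system with $V=[0,1]$, $T=\ln2$, a line as target, and diagonal $A$ with diagonal entries in $\{-1,-2\}$.
\end{theorem}

\begin{proof}
We show that, in $\mathcal G_1$, the state $z^*(1,[0,a])$ has value $0$ if and only if $a$ is safe. One direction is Lemma~\ref{lem:safe}. For the other, Lemma~\ref{lem:attain} provides a controller $\xi$ that enforces $z(0)=0$.

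Let $M$ be a product of copies of $M_1,M_2$. List its factors in the order in which they are applied. Replace $M_1$ by the string $10$ and $M_2$ by $110$, and append one further $1$. Call the result $j_0\cdots j_n$. Put $e^0=[0,a]$ and $e^{k+1}=\Phi_{j_k}e^k$. By (\ref{eq:letters}) we have $e^n=[0,Ma]$. Neither pair excluded in Lemma~\ref{lem:force} occurs along this sequence.

For $k\le n$, let $v^k$ equal $j_i$ on $(2^{-i-1},2^{-i}]$ for $i<k$, and $j_k$ on $[0,2^{-k}]$. We claim that $z(2^{-k})=z^*(2^{-k},e^k)$ when $\xi$ plays against $v^k$. This is clear for $k=0$. If it holds for $k<n$, then Lemma~\ref{lem:force} gives $z(2^{-k-1})=z^*(2^{-k-1},e^{k+1})$ against $v^k$. The signals $v^k$ and $v^{k+1}$ agree on $(2^{-k-1},1]$, so the same state is reached against $v^{k+1}$. This proves the claim. A last application of Lemma~\ref{lem:force}, with $k=n$, gives $Ma\in\mathcal D$. Thus $a$ is safe.

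The theorem now follows from Corollary~\ref{cor:safe}, Lemma~\ref{lem:real}, the clock convention and Proposition~\ref{prop:upper}.
\end{proof}

By Proposition~\ref{prop:upper}, the states of value $0$ are exactly those from which abstractions yield finite-memory controllers for every positive tolerance. So this property is undecidable too.

\section{Complexity of the approximate control problem}

The rounds of $\mathcal G_1$ shrink geometrically, so only $O(\log(1/\varepsilon))$ of them are longer than $\varepsilon$. To prove EXPTIME-hardness we need exponentially many rounds to survive an error $\varepsilon$. We proceed in two steps. First we construct a hard discrete game with convex rules that tolerates small errors. Then we simulate it by a queue in which both the lengths of the rounds and the accumulated errors vary only polynomially.

\begin{definition}
A \emph{conic game} consists of a finite alphabet $J$ and rational polyhedral cones $R_j\subseteq\R^d\times\R^d$, one for each $j\in J$. A \emph{response from} $a\in\R^d$ is a map $\pi:J^*\to\R^d$ that sends the empty word to $a$. For a positive integer $N$, the response is
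\begin{itemize}
\item \emph{$N$-exact} if $(\pi(w),\pi(wj))\in R_j$ and $\|\pi(w)\|\le N(|w|+1)^2$ for all $w\in J^*$ and $j\in J$;
\item \emph{$N$-approximate} if $(\pi(w),\pi(wj))$ is within distance $1/N$ of $R_j$ whenever $|w|<N$ and $j\in J$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:conic}
For every language $L$ in EXPTIME there is a conic game with the following property. From a word $\sigma$ one can compute, in polynomial time, a rational vector $a$ and an integer $N_1\ge\|a\|$ such that for all $N\ge N_1$:
\begin{enumerate}
\item if $\sigma\notin L$, there is an $N$-exact response from $a$;
\item if $\sigma\in L$, there is no $N$-approximate response from $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the counter machine, $c$ and $N_0$ from Corollary~\ref{cor:counter}. Implicit constants in this proof depend only on the machine.

Let $J$ contain the letters $i0$ and $i1$ for each instruction $i$, and a letter $*$ with $b_*=0$. For a word $w$, let $c_w$ be $c$ plus the sum of the vectors $b_j$ over the letters of $w$. Let $X(c')$ be the vector of all monomials of degree at most $2$ in the coordinates of a configuration $c'$. There are matrices $S_j$ with $S_jX(c')=X(c'+b_j)$. Every polynomial $g$ of degree at most $2$ has the form $\hat g(X(c'))$ for a linear functional $\hat g$. In particular, $\hat1$ selects the constant monomial.

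The vectors of the conic game are pairs $(X,p)$ with $p\in\R^J$. The cone $R_j$ consists of the pairs $((X,p),(X',p'))$ such that
\begin{equation}\label{eq:cone}
\begin{gathered}
X'=S_jX,\qquad p'\ge0,\qquad \hat1(X')\le p_j+\hat g_{\rm acc}(X'),\\
\tfrac12(p'_{i0}+p'_{i1})\le p_j+\hat g_i(X')\quad\text{for every instruction }i.
\end{gathered}
\end{equation}
The entry $p_j$ is a claimed upper bound on the acceptance probability after $b_j$ has been added. Let $a=(X(c),p)$, where $p_*=1/3$ and all other entries of $p$ are $1$.

(1) For nonempty $w$, put $\pi(w)=\bigl(X(c_w),(W(c_{wj}))_{j\in J}\bigr)$. Since $W(c)\le1/3$, the entry $p_j$ of $\pi(w)$ is at least $W(c_{wj})$ for every $w$, including the empty word. Consider an inequality in (\ref{eq:cone}) that contains a guard. If the guard vanishes at $c_{wj}$, the inequality follows from the recursion for $W$. Otherwise the guard is at least $1$, and the inequality follows from $0\le W\le1$. Finally, $\|\pi(w)\|=O((\|c\|+1)^2(|w|+1)^2)$.

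(2) Let $N>N_0$, and suppose that $\pi(w)=(X_w,p(w))$ is an $N$-approximate response. Then $X_{wj}=S_jX_w+O(1/N)$ for $|w|\le N_0$. A product of at most $N_0+1$ matrices $S_j$ represents a translation by a vector of norm $O(N_0)$, so it has norm $O(N_0^2)$. Hence
\[
\|X_w-X(c_w)\|=O(N_0^3/N)\qquad(|w|\le N_0+1).
\]
By (\ref{eq:cone}), there is $\delta=O(N_0^3/N)$ such that, for $|w|\le N_0$ and $j\in J$,
\begin{align*}
p_j(w)&\ge-\delta, &&\text{always},\\
p_j(w)&\ge1-\delta, &&\text{if $c_{wj}$ is accepting},\\
p_j(w)&\ge\tfrac12\bigl(p_{i0}(wj)+p_{i1}(wj)\bigr)-\delta, &&\text{if $c_{wj}$ enables $i$}.
\end{align*}
Induction on $n$ gives $p_j(w)\ge W_n(c_{wj})-(n+1)\delta$ whenever $|w|+n\le N_0$. For the empty word, $j=*$ and $n=N_0$, this reads $1/3\ge2/3-O(N_0^4/N)$.

Both assertions therefore hold if $N_1$ is a sufficiently large constant multiple of $N_0^4+(\|c\|+1)^2$.
\end{proof}

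We turn to the simulation. The queue delay is now described by
\[
f(s)=s-s^2/4 .
\]
Put $s_0=1$, $s_{k+1}=f(s_k)$ and $I_k=(s_{k+1},s_k]$. On $[0,1]$ we have $1/2\le f'\le1$, so $f$ maps $I_k$ bijectively onto $I_{k+1}$. We shall use the estimates
\begin{equation}\label{eq:f}
\frac1{k+1}\le s_k\le\frac4{k+1},\qquad s_k+s_{k+2}\ge2s_{k+1},\qquad f'(s)\ge\Bigl(\frac{f(s)}s\Bigr)^3 .
\end{equation}
The first holds because $1/s_{k+1}-1/s_k\in[\frac14,\frac13]$. The second holds because the lengths $s_k^2/4$ of the $I_k$ decrease. The third is the inequality $1-s/2\ge(1-s/4)^3$ on $(0,1]$.

\begin{definition}\label{def:G2}
Given a conic game, the polynomial game $\mathcal G_2$ is defined as follows. The index $r$ ranges over $\mathbb Z_3$, whose elements we call \emph{labels}.

A disturbance is a pair $(\ell,\omega)\in\Delta_{\mathbb Z_3}\times\Delta_J$. A control consists of $m,\bar m\in\Delta_{\mathbb Z_3}$, $\lambda\in\Delta_J$, $\zeta\in[0,1]$, and vectors $y_r,\bar y_r,q_j,\bar q_j\in\R^d$, subject to
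\begin{equation}\label{eq:U}
\begin{gathered}
\|y_r\|\le m_r,\qquad\|\bar y_r\|\le\bar m_r,\qquad (q_j,\bar q_j)\in R_j,\qquad\|(q_j,\bar q_j)\|\le\lambda_j,\\
\Bigl\|\sum_ry_r-\sum_jq_j\Bigr\|\le\zeta,\qquad \sum_r\bar y_r=\sum_j\bar q_j .
\end{gathered}
\end{equation}
For an integer $N\ge2$ and a vector $a$ with $\|a\|\le N$, put $\theta=N^{-8}$ and $\rho=\theta^5/(512N)$. The coordinates of the state, their integrands, and the initial state $z_0(a,N)$ are as follows.
\[
\begin{array}{c|c|c}
\text{coordinate}&\text{integrand}&\text{initial value}\\\hline
\mu&\bar m-\ell&0\\
\nu&\lambda-\omega&0\\
\eta&f'(s)\,\ell-m&\frac14\one_0\\[2pt]
\beta&f(s)f'(s)\,\ell-s\,m&\frac7{32}\one_0\\[2pt]
\alpha_r&\bar y_r-y_r&\rho a\text{ if }r=0,\text{ otherwise }0\\
\gamma&s^5\zeta&-\theta^6/6
\end{array}
\]
\end{definition}

The game has degree $5$ and depends only on the conic game. The parameters $a$ and $N$ enter only through the initial state, which has norm at most $1$.

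Intuitively, the controller takes data from the register $\alpha_r$ selected by $m$, applies the rule selected by $\lambda$, and puts the result in the register selected by $\bar m$. The coordinates $\mu$ and $\nu$ let the disturbance dictate the destination and the rule. The coordinates $\eta$ and $\beta$ make the destination at $s$ the source at $f(s)$. Their initial values are $\int_{I_0}\one_0\,ds$ and $\int_{I_0}s\one_0\,ds$. The control $\zeta$ allows data to be discarded, but $\gamma$ makes this affordable only near the end.

\begin{lemma}\label{lem:complete}
If there is an $N$-exact response $\pi$ from $a$, then $\val(z_0(a,N))=0$.
\end{lemma}

\begin{proof}
Put $\bar m=\ell$ and $\lambda=\omega$. Let $m=\one_0$ on $I_0$ and $m(f(s))=\ell(s)$. Let $\zeta$ be the indicator of $[0,\theta]$.

Each $s\in I_k$ is the last term of a unique sequence $t_0,\dots,t_k$ with $t_0\in I_0$ and $t_{i+1}=f(t_i)$. For a word $w=j_0\cdots j_{k-1}$, put
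\[
\Pr\nolimits_s(w)=\prod_{i<k}\omega_{j_i}(t_i),\qquad \kappa(s)=4\rho\Big/\prod_{i<k}f'(t_i).
\]
The numbers $\Pr_s(w)$ form a probability distribution on $J^k$. For $s>\theta$ define
\[
(q_j(s),\bar q_j(s))=\omega_j(s)\,\kappa(s)\sum_{w\in J^k}\Pr\nolimits_s(w)\,\bigl(\pi(w),\pi(wj)\bigr),
\]
and for $s\le\theta$ let this pair be $0$. Put $\bar Y=\sum_j\bar q_j$. Let $Y=4\rho a$ on $I_0$ and $Y(f(s))=\bar Y(s)/f'(s)$. Finally, put $y_r=m_rY$ and $\bar y_r=\ell_r\bar Y$. The control at $s$ depends only on the disturbance at $t_0,\dots,t_k\ge s$, so it is nonanticipative.

We check (\ref{eq:U}). The pair $(q_j,\bar q_j)$ lies in the convex cone $R_j$. By (\ref{eq:f}), for $s\in I_k$ we have $\kappa(s)\le4\rho s^{-3}$ and $k+2\le8/s$. So, for $s>\theta$,
\[
\|(q_j,\bar q_j)\|\le\omega_j\cdot4\rho s^{-3}\cdot N(8/s)^2\le\omega_j/2 .
\]
It follows that $\|\bar Y\|\le1/2$ and $\|Y\|\le1$ everywhere, which gives the bounds on $y_r$ and $\bar y_r$. For $s>\theta$, the definitions give
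\[
\sum_ry_r=Y=\kappa(s)\sum_w\Pr\nolimits_s(w)\,\pi(w)=\sum_jq_j .
\]
For $s\le\theta$, the two sums differ by at most $1=\zeta$. The last equation of (\ref{eq:U}) is immediate.

It remains to compute the terminal state. Clearly $\mu(0)=0$, $\nu(0)=0$ and $\gamma(0)=0$. We have $m(f(s))=\ell(s)$ and $y_r(f(s))f'(s)=\bar y_r(s)$. The substitution $s\mapsto f(s)$ therefore gives
\[
\eta(t)=\int_{f(t)}^tm\,ds,\qquad\beta(t)=\int_{f(t)}^ts\,m\,ds,\qquad\alpha_r(t)=\int_{f(t)}^ty_r\,ds .
\]
All three vanish at $t=0$.
\end{proof}

For the converse we use particular disturbances. Given a nonempty word $w=j_0\cdots j_k$, define the disturbance $v^w$ and the \emph{intended schedule} $m^*$ by
\[
v^w=\begin{cases}(\one_{i+1},\one_{j_i})&\text{on }I_i,\ i<k,\\(\one_{k+1},\one_{j_k})&\text{on }(0,s_k],\end{cases}
\qquad
m^*=\begin{cases}\one_i&\text{on }I_i,\ i\le k,\\ \one_{k+1}&\text{on }(0,s_{k+1}].\end{cases}
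\]
Labels are read modulo $3$. Thus $m^*=\one_0$ on $I_0$ and $m^*(f(s))=\ell(s)$. The signals $v^w$ and $v^{wj}$ agree on $(s_{k+1},1]$, and so do their intended schedules. The following estimate says that errors in the schedule grow only polynomially with the number of rounds.

\begin{lemma}\label{lem:schedule}
Suppose that a controller guarantees $\|z(0)\|\le\varepsilon\le1$ from $z_0(a,N)$. Then its play against $v^w$, where $w=j_0\cdots j_k$, satisfies
\[
\int_0^{s_k}\bigl(\|m-m^*\|+\|\bar m-\ell\|+\|\lambda-\omega\|\bigr)\,ds\le K\sqrt{(k+1)\varepsilon},
\]
where $K$ depends only on $|J|$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~A.
\end{proof}

\begin{lemma}\label{lem:sound}
There is a constant $N_2$, depending only on the conic game, with the following property. If $N\ge N_2$ and $\val(z_0(a,N))\le N^{-90}$, then there is an $N$-approximate response from $a$.
\end{lemma}

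\begin{proof}
Put $\varepsilon=N^{-90}$. By Lemma~\ref{lem:attain}, some controller guarantees $\|z(0)\|\le\varepsilon$. Let $\pi$ send the empty word to $a$. For $w=j_0\cdots j_k$, put
\[
\pi(w)=\alpha_{k+1}(s_{k+1})/\rho,
\]
computed in the play against $v^w$.

Let $k<N$, and let $w'=j_0\cdots j_{k-1}$. We must show that $(\pi(w'),\pi(w))$ is within $1/N$ of $R_{j_k}$. All quantities below refer to the play against $v^w$. We write $\approx$ for equality up to $O(N^{-43})$, with a constant depending only on the conic game. Note that $\sqrt{N\varepsilon}\approx0$.

Let $r\ne k+1$ in $\mathbb Z_3$. On $(0,s_{k+1}]$ both $m_r^*$ and $\ell_r$ vanish. By Lemma~\ref{lem:schedule} and (\ref{eq:U}), the integrals of $y_r$ and $\bar y_r$ over this interval are $\approx0$. Since $\|\alpha_r(0)\|\le\varepsilon$, we get
\begin{equation}\label{eq:empty}
\alpha_r(s_{k+1})\approx0\qquad(r\ne k+1).
\end{equation}
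If $k\ge1$, the same argument applies to $w'$, and the plays against $v^{w'}$ and $v^w$ agree on $(s_k,1]$. Hence
\begin{equation}\label{eq:start}
\alpha_{k+1}(s_k)\approx0,\qquad\alpha_k(s_k)=\rho\,\pi(w').
\end{equation}
For $k=0$, (\ref{eq:start}) holds by the choice of the initial state.

In the rest of the proof all integrals are over $I_k$. By Lemma~\ref{lem:schedule} and (\ref{eq:U}),
\[
\int y_r\approx0\ \ (r\ne k),\qquad\int\bar y_r\approx0\ \ (r\ne k+1),\qquad\int(q_j,\bar q_j)\approx0\ \ (j\ne j_k).
\]
Since $\gamma(0)\le\varepsilon$ and $s_{k+1}\ge1/(N+1)$, we also have
\[
0\le\int\zeta\le(N+1)^5(\theta^6/6+\varepsilon)\approx0 .
\]
Combining these estimates with (\ref{eq:U}), (\ref{eq:empty}) and (\ref{eq:start}) gives
\begin{align*}
\rho\,\pi(w')&\approx\alpha_k(s_k)-\alpha_k(s_{k+1})\approx\int y_k\approx\int\sum_ry_r\approx\int q_{j_k},\\
\rho\,\pi(w)&\approx\alpha_{k+1}(s_{k+1})-\alpha_{k+1}(s_k)\approx\int\bar y_{k+1}\approx\int\sum_r\bar y_r\approx\int\bar q_{j_k}.
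\end{align*}
The integral of $(q_{j_k},\bar q_{j_k})$ lies in the closed convex cone $R_{j_k}$. Divide by $\rho=N^{-41}/512$. Then $(\pi(w'),\pi(w))$ is within $O(N^{-2})$ of $R_{j_k}$, and this is at most $1/N$ for large $N$.
\end{proof}

The second main result is obtained by composing the two steps.

\begin{theorem}\label{th:exp}
There is a fixed linear system with disturbance inputs, with nilpotent $A$ and $T=1$, for which Problem~\ref{pr:approx} is EXPTIME-complete under polynomial-time many-one reductions. Hardness holds already for $\|x_0\|\le2$. Consequently, there is $c>0$ such that no deterministic Turing machine solves the problem in time $O(2^{n^c})$ on inputs of length $n$.

The same conclusions hold for a fixed system with $T=\ln2$ and diagonal $A$ with diagonal entries in $\{-1,\dots,-6\}$.
\end{theorem}

\begin{proof}
Let $L$ be EXPTIME-complete. Take the conic game of Lemma~\ref{lem:conic}, and form $\mathcal G_2$ from it. Given a word $\sigma$, compute $a$ and $N=\max(N_1,N_2,2)$. Put $z_0=z_0(a,N)$ and $\varepsilon=N^{-90}$. This takes polynomial time.

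If $\sigma\notin L$, then $\val(z_0)=0$ by Lemmas~\ref{lem:conic} and~\ref{lem:complete}. If $\sigma\in L$, then $\val(z_0)>\varepsilon$ by Lemmas~\ref{lem:conic} and~\ref{lem:sound}. Since EXPTIME is closed under complement, Lemma~\ref{lem:real} gives hardness for both systems. Membership in EXPTIME is Proposition~\ref{prop:upper}.

By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^n)$. It reduces to Problem~\ref{pr:approx} with instances of length $O(n^b)$ for some $b$. So $c=1/(2b)$ has the stated property.
\end{proof}

The theorem can be restated in terms of specifications. Suppose that $\|Cx(\tau)\|\le\varepsilon'<1$ at some time $\tau$. The clock output then gives $|\tau-T|\le\varepsilon'$. The initial states of the reduction are bounded, so the velocity is uniformly bounded on $[0,T+1]$, and $\|Cx(T)\|=O(\varepsilon')$. Take for $\varepsilon'$ a small constant multiple of $\varepsilon$. It follows that it is EXPTIME-hard to distinguish the states from which $\Diamond p$ can be enforced from those from which not even $\Diamond(\|Cx\|\le\varepsilon')$ can be enforced.

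\section{Conclusion and future work}

Abstraction-based design for systems with disturbance inputs is approximate, and it takes time exponential in the number of digits of the precision. We have shown that, for general linear systems with polytopic inputs, no method can be exact (Theorem~\ref{th:undec}) and none can be polynomial in the length of its input (Theorem~\ref{th:exp}). This holds for a fixed stable system, a bounded horizon, no state constraints, and the specification $\Diamond p$ with $p$ a subspace. For the exact problem, a scalar disturbance and a single nonzero entry of $A$ suffice, and by Proposition~\ref{prop:dec} neither can be dropped from our example.

Our control sets are high-dimensional polytopes that encode the rules of a computation. We do not know whether the results persist when $U$ and $V$ are boxes or Euclidean balls, or in small dimension. There is also a quantitative gap. Theorem~\ref{th:exp} gives a lower bound of the form $2^{n^c}$, whereas abstractions need time polynomial in $1/\varepsilon$. This suggests the following question.

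\begin{problem}
Is there a fixed linear system with disturbance inputs for which every algorithm for Problem~\ref{pr:approx} needs time $\varepsilon^{-c}$ for some $c>0$? If so, must the best exponent grow with the dimension?
\end{problem}

\appendix
\section{Proof of Lemma~\ref{lem:schedule}}

Fix a controller that guarantees $\|z(0)\|\le\varepsilon\le1$, and consider its play against $v^w$, where $w=j_0\cdots j_k$.

\medskip\noindent\textbf{The controls $\bar m$ and $\lambda$.}
Let $r$ be any label. Consider a disturbance that agrees with $v^w$ on $(s_k,1]$ and has $\ell=\one_r$ afterwards. Against it, the integrand of $\mu_r$ is nonpositive on $(0,s_k]$, and $\mu_r(0)\ge-\varepsilon$. Hence $\mu_r(s_k)\ge-\varepsilon$. The state at $s_k$ is the same against $v^w$. The three coordinates of $\mu$ sum to $0$, so $\mu_{k+1}(s_k)\le2\varepsilon$. Against $v^w$ we therefore have
\[
\int_0^{s_k}\|\bar m-\ell\|\,ds=\int_0^{s_k}(1-\bar m_{k+1})\,ds=\mu_{k+1}(s_k)-\mu_{k+1}(0)\le3\varepsilon .
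\]
The same argument with $\nu$ gives $\int_0^{s_k}\|\lambda-\omega\|\,ds\le|J|\varepsilon$.

\medskip\noindent\textbf{The control $m$.}
Put $\delta=m-m^*$, so that $\delta_0+\delta_1+\delta_2=0$. Since $m^*=\one_0$ on $I_0$ and $m^*(f(s))=\ell(s)$, a change of variables gives $\eta(0)=-\int_0^1\delta\,ds$ and $\beta(0)=-\int_0^1s\,\delta\,ds$. Thus, for every label $r$ and all reals $b_0,b_1$,
\begin{equation}\label{eq:affine}
\Bigl|\int_0^1(b_0+b_1s)\,\delta_r\,ds\Bigr|\le(|b_0|+|b_1|)\,\varepsilon .
\end{equation}
Define
\[
E_k(s)=(s_k-s)\,\delta_{k-1}(s)+(s-s_{k+1})\,\delta_{k+1}(s).
\]
On $(0,s_k]$ we have $m^*_{k-1}=0$, so $\delta_{k-1}\ge0$ there. Also $\delta_{k+1}\ge0$ on $I_k$ and $\delta_{k+1}\le0$ on $(0,s_{k+1}]$. Hence
\begin{equation}\label{eq:pos}
E_k(s)=|s-s_k|\,|\delta_{k-1}(s)|+|s-s_{k+1}|\,|\delta_{k+1}(s)|\qquad(0<s\le s_k).
\end{equation}

\medskip\noindent\textbf{Claim.}
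For every word $w$ of length $k+1$, the play against $v^w$ satisfies $\int_{s_k}^1E_k\,ds\ge-6k\varepsilon$.

\medskip
We use induction on $k$. For $k=0$ the integral is empty. Suppose that the claim holds for $w$, and let $j\in J$. On $(s_{k+1},1]$ the function $\delta$ is the same against $v^w$ and against $v^{wj}$. So it suffices to estimate $\int_{s_{k+1}}^1E_{k+1}\,ds$ with the function $\delta$ of the play against $v^w$.

Since $\delta_{k+2}=\delta_{k-1}$ and $\delta_k+\delta_{k+1}=-\delta_{k-1}$, we have
\[
E_{k+1}=E_k+\psi\,\delta_{k-1},\qquad\text{where }\psi(s)=3s-s_k-s_{k+1}-s_{k+2}.
\]
By (\ref{eq:pos}), $E_k\ge0$ on $I_k$. The induction hypothesis therefore gives $\int_{s_{k+1}}^1E_k\,ds\ge-6k\varepsilon$. On $(0,s_{k+1}]$ we have $\delta_{k-1}\ge0$, and $\psi\le0$ by the second estimate of (\ref{eq:f}). Together with (\ref{eq:affine}), this gives
\[
\int_{s_{k+1}}^1\psi\,\delta_{k-1}\,ds\ \ge\ \int_0^1\psi\,\delta_{k-1}\,ds\ \ge\ -6\varepsilon .
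\]
Adding the two inequalities proves the claim for $wj$.

\medskip
By (\ref{eq:affine}) we have $\int_0^1E_k\,ds\le4\varepsilon$. The claim then yields
\begin{equation}\label{eq:loss}
\int_0^{s_k}E_k\,ds\le6(k+1)\varepsilon .
\end{equation}
If $0\le h\le1$ is integrable and $t\in\R$, then $\int|s-t|\,h\,ds\ge\frac14(\int h\,ds)^2$. Indeed, for a given value of $\int h$, the left side is smallest when $h$ is the indicator of an interval centred at $t$. Apply this to the two terms of (\ref{eq:pos}). By (\ref{eq:loss}), the integrals of $|\delta_{k-1}|$ and $|\delta_{k+1}|$ over $(0,s_k]$ are each at most $2\sqrt{6(k+1)\varepsilon}$. Since $\|\delta\|\le|\delta_{k-1}|+|\delta_{k+1}|$, we obtain
\[
\int_0^{s_k}\|m-m^*\|\,ds\le4\sqrt{6(k+1)\varepsilon}.
\]
As $\varepsilon\le\sqrt{(k+1)\varepsilon}$, the lemma holds with $K=|J|+13$. \qed

\end{document}
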